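# Graph Learning Pays Off in Causal Bandits with a Pooled Intervention Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a causal bandit with an unknown graph on $n$ variables, each taking $\ell$ values, and a reward with $k$ parents. Shahverdikondori, Etesami and Kiyavash showed that an agent who may intervene on $b\ge k$ variables per round has no need to learn the parents. For fixed $\ell,k,b$, its minimax regret is $\tilde\Theta(\sqrt{Tn^k})$. We ask what happens if unused interventions can be saved for later rounds. We prove that the minimax regret falls to $\tilde\Theta(\sqrt{T\ell^k n/b})$ for all $\ell\ge2$ and $k\le b\le n$. This includes $b=k$, where playing optimally can consume the whole budget. The rate is attained by learning parents, and structure-blind policies provably gain nothing from pooling. We also treat caps on individual interventions, show that the gain disappears abruptly at $b<k$, and determine the achievable regret vectors when $k$ is unknown.

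## 1 INTRODUCTION

In a causal bandit [LLR16], an agent repeatedly intervenes on variables of a causal model and collects a reward. When the graph is unknown, a natural plan is to find the reward's parents and then optimize over them. Shahverdikondori, Etesami and Kiyavash [SEK25] showed that this is unnecessary in the worst case. With at most $b\ge k$ intervened variables per round, UCB on a random sample of actions has regret $\tilde O\big(\sqrt{T\ell^k\binom nk/\binom bk}\big)$, which is nearly optimal. They also showed that their lower bounds hold for every graph on the non-reward variables, and that not knowing $k$ has a price.

In their model, the allowance of $b$ interventions expires at the end of each round. If the limit reflects a consumable resource, such as reagents or money, the agent can instead run many small experiments and an occasional large one. We ask: *what is the minimax regret when the same $bT$ interventions may be distributed freely over the rounds?*

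Large experiments are efficient, because an intervention on $r$ variables costs $r$ and covers $\binom rk$ possible parent sets. However, the agent cannot afford to keep playing a good large action. It has to work out which few variables make that action good, and this is a graph learning problem.

Our contributions are the following.

- For $b\ge k$, we prove that the minimax regret is $\tilde\Theta(\min\{T,\sqrt{T\ell^kn/b}\})$. If single interventions are also capped at size $m$, we obtain $\tilde O\big(\sqrt{T\ell^k\frac mb\binom nk/\binom mk}\big)$. This is tight when $\ell\in\Omega(k)$, the condition used in [SEK25] for the case $m=b$.
- We prove that policies which treat actions as unrelated arms, such as the two algorithms analyzed in [SEK25], cannot benefit from pooling.
- For $b<k$, we show that the value of pooling depends on the graph. It is worthless on one graph, while on the edgeless graph the dependence on $n$ is again $\sqrt n$.
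- For unknown $k\le b$ and no cap, we determine the achievable regret vectors up to logarithmic factors. One policy is nearly minimax simultaneously for all $k\le1+2\log_\ell(n/b)$.

The table shows the minimax regret, up to logarithmic factors, for fixed $\ell,k,b$ and $T\ge n^k$.

| | Per-round limit [SEK25] | Pooled, structure-blind | Pooled | Pooled, edgeless graph |
|---|---|---|---|---|
| $b\ge k$ | $\sqrt{Tn^k}$ | $\sqrt{Tn^k}$ | $\sqrt{Tn}$ | $\sqrt{Tn}$ |
| $b<k$ | $\sqrt{Tn^b}$ | $\sqrt{Tn^b}$ | $\sqrt{Tn^b}$ | $\sqrt{Tn}$ |

### 1.1 Related Work

**Causal Bandits with an Unknown Graph.** Earlier methods search for the parents under assumptions on effect sizes [LMT21, KEK23], assume additive rewards [MAC23], or recover part of a confounded graph [EGK24]. The closest work is [SEK25], whose assumption-free model we adopt. Their guarantee remains valid under pooling, and it is the best previous bound we know for our problem.

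**Budgets.** Budgeted causal bandits have been studied with a known graph and single-variable interventions [NPS21, JEK24]. Bandits with knapsacks [BKS18] allow general resource constraints, but their regret bounds grow with the number of arms, which is exponential here. Playing a default action to earn the right to explore is familiar from conservative bandits [WSLS16]. In our problem that action must itself be learned, and a good one need not exist.

**Few Relevant Variables.** Bisection between two inputs is a standard way to find a relevant variable [BHL95], and [Dam00] combines it with covering families of inputs. Our screening routine is a noisy version of this method, modified to control regret. Bandits with few relevant coordinates have been studied with variable selection [CCK12] and without it [TG13]. In both papers, setting a coordinate is free.

## 2 PRELIMINARIES AND PROBLEM SETUP

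The variables $X_1,\dots,X_n$ take values in $[\ell]$, where $\ell\ge2$. They follow a causal model on a DAG $\mathcal G$ with no hidden variables. The reward $Y$ has no children, and its parents are indexed by an unknown set $P\subseteq[n]$ of size $k$.

**Action:** An action is a hard intervention $a=do(X_p=s)$ with $p\subseteq[n]$ and $s\in[\ell]^p$. We call $p$ its support and $|a|=|p|$ its size. The empty action is allowed.

**Reward:** After acting, the agent observes all variables and $Y$. Let $f(z)\in[0,1]$ be the mean of $Y$ when $X_P=z$. The mean reward of $a$ is $\mu_a=\mathbb E[f(X_P)\mid a]$. Under each action, $Y$ is 1-sub-Gaussian.

**Environments:** We write $\mathcal E_k$ for the class of these instances. As in [SEK25], a mechanism may ignore some of its parents, so $\mathcal E_1\subseteq\mathcal E_2\subseteq\cdots$.

**Budget:** For integers $1\le b\le m\le n$, let $\Pi_{b,m}$ be the set of policies that always satisfy
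$$|a_t|\le m\ \text{ for all } t,\qquad \sum_{t\le T}|a_t|\le bT.$$
The model of [SEK25] is $m=b$, and $m=n$ means there is no cap. Our algorithms also *never borrow*: they satisfy $\sum_{u\le t}|a_u|\le bt$ for every $t$.

**Regret:** We keep the benchmark of the per-round model, $\mu^*=\max_{|a|\le b}\mu_a$, and define
$$R_T(\pi,\mathcal E_k)=\sup_{\mathcal V\in\mathcal E_k}\mathbb E\Big[T\mu^*-\sum_{t\le T}\mu_{a_t}\Big].$$
If $b\ge k$, then $\mu^*=\max f$, so no action of any size beats the benchmark.

For $r\ge k$, let $N(r)=\ell^k\binom nk/\binom rk$. Throughout, $T\ge2$, $c>0$ is a universal constant, and $\tilde O$ hides a universal constant times a fixed power of $\log(nT)$. Our upper bounds are trivial unless $k\le\log_2T$, so powers of $k$ count as logarithmic factors.

## 3 STRUCTURE-BLIND POLICIES GAIN NOTHING FROM POOLING

We first formalize what it means to bypass the structure of the problem.

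**Definition 3.1 (Structure-Blind Policy).** Independently for each $r$, label the actions of size $r$ by a hidden, uniformly random bijection. A policy is *structure-blind* if in each round it chooses a size and a label and observes only the reward. It may know $n,\ell,k,b,m,T$.

Such a policy knows what each action costs, but not which variables it touches. Standard UCB and Algorithms 1 and 2 of [SEK25] are structure-blind.

**Theorem 3.2 (Blind Lower Bound).** For $k\le b\le m\le n$, every structure-blind $\pi\in\Pi_{b,m}$ satisfies
$$R_T(\pi,\mathcal E_k)\ge c\,k^{-2}\min\big\{T,\sqrt{TN(b)}\big\}.$$

**Proof Sketch:** The budget forces at least $T/(3k)$ rounds to use actions of size at most about $b(1+1/k)$. Only an $O(1/N(b))$ fraction of these actions is optimal. To a blind policy, the rewards of larger actions say nothing about which ones they are. The proof is in Appendix A.2.

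The rate $\sqrt{TN(b)}$ is already attained without pooling [SEK25, Theorem 4.4]. Any polynomial improvement must therefore use the structure of the actions.

## 4 KNOWN PARENT SIZE

In this section the agent knows $k$. We give lower bounds for the regimes $b\ge k$ and $b<k$, and then present the algorithm.

### 4.1 Lower Bounds

**Theorem 4.1 ($b\ge k$ Lower Bound).** Let $k\le b\le m\le n$. For every graph $\mathcal G$, even if it is known to the agent, every $\pi\in\Pi_{b,m}$ satisfies
$$R_T(\pi,\mathcal E_k)\ge c\min\left\{T,\ \sqrt{T\max\Big\{(\ell-1)^k\,\frac mb\,\frac{\binom nk}{\binom mk},\ \ \ell^k\,\frac nb\Big\}}\right\}.$$

The proof uses the instances of [SEK25, Theorem 4.1]. It counts the hypotheses tested per intervened variable, where they count those tested per round.

**Theorem 4.2 ($b<k$ Lower Bound).** Let $b<k\le n/2$. There are a graph $\mathcal G$ and a parent set $P$ such that, even if both are known, every $\pi\in\Pi_{b,n}$ satisfies
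$$R_T(\pi,\mathcal E_k)\ge \frac1{32}\min\left\{\frac Tk,\ \sqrt{\frac Tk(\ell-1)^b\binom{n-k}b}\right\}.$$

**Proof Sketch:** The reward is the parity of its parents, so fixing only some of them is useless. The parity is biased by one hidden setting of $b$ ancestors, and this extra bias vanishes if any further ancestor is changed. A large experiment therefore tests only one hypothesis.

For $b<k$, regret $\tilde O\big(\sqrt{T\ell^b\binom nb}\big)$ is achievable without pooling [SEK25, Theorem 4.4]. Theorem 4.2 is thus tight for fixed $k$, up to logarithmic factors.

### 4.2 Algorithm and Upper Bound

The algorithm spends most rounds on a *saver*, a nearly optimal action of size less than $b$. It uses the savings for large experiments that produce a better saver. Three difficulties arise.

First, the experiments may be far from optimal. We therefore estimate mean rewards only above a floor $\theta$, and abandon an action once it is seen to lie below the floor.

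Second, a good large action cannot be shrunk by releasing variables one at a time. Suppose the only parent takes its best value exactly when all other variables are held at 2. Releasing that parent from the full intervention loses nothing, but afterwards no other variable can be released. We therefore keep the support fixed and change values, which exposes true parents only.

Third, when $b=k$ there may be no good saver. We show that in this case the search has already found all of $P$, so no more saving is needed.

**Queries.** Let $L=\lceil3\ln(2T)\rceil$ and $\rho_t=\sqrt{2L/t}$. The routine $\mathrm{Query}(a,\theta,\eta)$ plays $a$ repeatedly. With $\hat\mu_t$ the mean of its first $t$ rewards, it stops as soon as $\rho_t\le\eta$ or $\hat\mu_t+\rho_t<\theta$. It returns $\max\{\hat\mu_t,\theta\}$.

**Screening.** Let $\Sigma=[\ell]$, with *default symbol* 1. We identify a word $x\in\Sigma^S$ with the action $do(X_S=x)$. For $J\subseteq S$, let $x^J$ be the word obtained by resetting the coordinates of $x$ outside $J$ to the default. Within one call of Algorithm 1, $\hat G(x)$ denotes the output of $\mathrm{Query}(x,\theta,\eta)$, computed when first needed and then stored.

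> **Algorithm 1: $\mathrm{Screen}(S,j,\theta,\eta)$**
>
> 1. Draw a list $U$ of $|\Sigma|^jL$ independent uniform words from $\Sigma^S$. Set $J=\emptyset$.
> 2. While $|J|<j$ and some $x\in U$ has $|\hat G(x)-\hat G(x^J)|>(4j+2)\eta$:
>    - Form the path $x=y_0,y_1,\dots,y_d=x^J$ that resets the coordinates in $S\setminus J$ one at a time. Call an interval $[u,u']$ *live* if $|\hat G(y_u)-\hat G(y_{u'})|>2\eta$.
>    - Starting from $[0,d]$, proceed level by level, bisecting the live intervals and discarding the others.
>    - If a level has no live interval, or more than $j$, go to step 3.
>    - Once a live interval of length one appears, add its coordinate to $J$ and end this bisection.
> 3. Return $J$ and a word $x^*\in\arg\max_{x\in U}\hat G(x)$.

The main algorithm is stated in a form that also covers Section 5. Its inputs are an integer $1\le K\le\min\{b,\log_\ell T\}$, weights $1\le w_1\le\dots\le w_K$, and a list $\mathcal J$ of *jobs* $(S,j)$ with $|S|=m$ and $j\in[K]$. A job represents the guess that there are $j$ parents, all in $S$. Define
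$$\kappa=\Big\lceil\frac{(K+1)m}b\Big\rceil,\qquad D=\sum_{(S,j)\in\mathcal J}\left[\frac mb\Big(1+\frac{\ell^j}{w_j^2}\Big)+\frac{\ell^j}{w_j}\right].\tag{1}$$

> **Algorithm 2: Save and Screen**
>
> Let the saver $a^\circ$ be the empty action, and set $v=0$. Precede every play made by a query with $\kappa$ plays of $a^\circ$. For $\epsilon=1,\frac12,\frac14,\dots$, run the following phase, stopping at round $T$.
>
> 1. Play $a^\circ$ for $\lceil D/\epsilon^2\rceil$ rounds.
> 2. For each job $(S,j)$ with $\delta:=w_j\epsilon\le1$, run $\mathrm{Screen}(S,j,v-2\delta,\delta/(18j))$. Its output gives the *candidate* $do(X_J=x^*_J)$.
> 3. Give each candidate $a$ the score $\sigma_a=\mathrm{Query}(a,v,\epsilon)-\epsilon$.
> 4. If some candidate of size less than $b$ scores above $v$, make the highest-scoring such candidate the saver, and set $v$ to its score.
> 5. If some candidate of size $b$ scores above $v+3w_b\epsilon$, *commit*: for all remaining rounds, run UCB on all assignments to the supports of the candidates of size $b$.

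For known $k$, take $K=k$ and all weights equal to 1. Use $\lceil L\binom nk/\binom mk\rceil$ jobs $(S,k)$, with the sets $S$ drawn independently and uniformly. If $\ell^k>T$, simply play the empty action.

**Theorem 4.3 ($b\ge k$ Upper Bound).** For $k\le b\le m\le n$, this policy belongs to $\Pi_{b,m}$, never borrows, and satisfies
$$R_T(\mathrm{Alg.\,2},\mathcal E_k)\in\tilde O\left(\sqrt{T\ell^k\,\frac mb\,\frac{\binom nk}{\binom mk}}\right).$$

The policy needs no knowledge of $\mathcal G$ and no lower bound on effect sizes. Of its observations, it uses only the rewards.

**Remark 4.4 (The Value of Pooling).** Theorems 4.1 and 4.3 match up to logarithmic factors when $\ell\in\Omega(k)$, and for every $\ell\ge2$ when $m=n$. In particular,
$$\inf_{\pi\in\Pi_{b,n}}R_T(\pi,\mathcal E_k)=\tilde\Theta\Big(\min\big\{T,\sqrt{T\ell^kn/b}\big\}\Big).$$
The improvement over the per-round rate, and over every structure-blind policy, is a factor $\sqrt{\binom{m-1}{k-1}/\binom{b-1}{k-1}}$, up to logarithms and for $T\ge N(b)$. For fixed $\ell,k,b$ and $m=n$, learning begins after about $n$ rounds instead of $n^k$.

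A small modification works below the threshold $b=k$, provided the non-reward variables do not affect one another.

**Theorem 4.5 ($b<k$, Edgeless Graph).** For $b<k$, there is a policy in $\Pi_{b,n}$ that never borrows and has regret $\tilde O\big(\sqrt{T(\ell+1)^kn/b}\big)$ on every instance of $\mathcal E_k$ in which $\mathcal G$ has no edges.

Theorem 4.1, applied with one effective parent, shows that the dependence on $n$ and $T$ is optimal. Together with Theorem 4.2, this shows that for $2\le b<k$ the graph $\mathcal G$ changes the minimax exponent of $n$. This does not happen under a per-round limit.

## 5 UNKNOWN PARENT SIZE

Now let $m=n$, and suppose the agent knows only that $k\le b$. Following [SEK25], we evaluate a policy by its regret vector $[R_T(\pi,\mathcal E_k)]_{k\in[b]}$. For $B\ge B_0:=\sqrt{T\ell n/b}$, define
$$\Phi_k(B)=\min\Big\{T,\ \max\big\{B,\ \sqrt{T\ell^kn/b},\ T\ell^k/B\big\}\Big\}.$$
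Trade-offs between terms of the form $B$ and $T\ell^k/B$ also arise in other adaptation problems [Had19, ZN20, LAR24]. The middle term is the contribution of the budget.

### 5.1 Lower Bound

**Theorem 5.1 (Unknown $k$ Lower Bound).** For every $\pi\in\Pi_{b,n}$, there is a $B\ge B_0$ such that $R_T(\pi,\mathcal E_k)\ge c\,\Phi_k(B)$ for all $k\in[b]$.

### 5.2 Algorithm and Upper Bound

Given $B\ge B_0$, put $\beta=B^2/T$ and $K=\min\{b,\lfloor\log_\ell T\rfloor\}$. Run Algorithm 2 with the jobs $([n],j)$ for $j\in[K]$ and the weights
$$w_j=\max\Big\{1,\ \sqrt{\ell^jn/(b\beta)},\ \ell^j/\beta\Big\}.$$
Larger parent sets are thus searched at a coarser accuracy. If $K=0$, play the empty action.

**Theorem 5.2 (Unknown $k$ Upper Bound).** This policy belongs to $\Pi_{b,n}$, never borrows, and has regret $\tilde O(\Phi_k(B))$ on $\mathcal E_k$ for every $k\in[b]$.

Up to logarithmic factors, each vector $\Phi(B)$ is therefore attained, and every policy is no better than one of them.

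**Remark 5.3 (Free Adaptation).** We have $T\ell^k/B_0\le\sqrt{T\ell^kn/b}$ exactly when $\ell^{k-1}\le(n/b)^2$. The choice $B=B_0$ thus attains the known-$k$ rate for every $k\le\min\{b,\,1+2\log_\ell(n/b)\}$. Under a per-round limit with fixed $\ell$ and $b\ge4$, [SEK25, Theorem 5.2] forces a loss polynomial in $n$ at $k=1$ or at $k=4$.

## 6 DISCUSSION AND FUTURE WORK

Whether graph learning helps depends on how interventions are rationed. Under a per-round limit, any action the agent can test is also one it can keep playing, so it never needs to know why an action works. Under a pooled budget, the most informative actions are too expensive to repeat, and learning parents turns them into affordable ones.

Several gaps remain. For $m<n$, our bounds can differ by a factor $(\ell/(\ell-1))^{k/2}$, as do those of [SEK25]. For $b<k$, our results are sharp in $n$ and $T$ but not in all parameters, and we have not classified the graphs on which pooling helps. The regret vectors for $b<m<n$ are also open. We have not optimized logarithmic factors or run experiments.

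# Supplementary Materials

## A OMITTED PROOFS

### A.1 Additional Notation and Helper Lemmas

We use two standard facts.

- The KL divergence between the laws of a policy's history in two environments is the expected sum, under the first environment, of the one-round divergences [LS20, Lemma 15.1].
- On $M$ arms with 1-sub-Gaussian rewards and means in $[0,1]$, UCB has regret $O(\sqrt{MT\log T})$. This follows from [LS20, Theorem 7.2] and the trivial bound $T$.

The next lemma is the averaging argument of [ACFS02].

**Lemma A.1.** Let $\mathbb P_0$ and $(\mathbb P_\xi)_{\xi\in\Xi}$ be laws of the history, with $\Xi$ finite, and let $T_\xi\in[0,T]$ be functions of the history. Suppose that $\mathrm{KL}(\mathbb P_0,\mathbb P_\xi)\le\gamma\,\mathbb E_0T_\xi$ for all $\xi$, and that the average of $\mathbb E_0T_\xi$ over $\xi$ is at most $\alpha T$. Then the average of $\mathbb E_\xi T_\xi$ is at most
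$$T\big(\alpha+\sqrt{\gamma\alpha T/2}\big).$$
In particular, if $\alpha\le\frac12$ and $\gamma\alpha T\le\frac18$, then $\mathbb E_\xi T_\xi\le3T/4$ for some $\xi$.

*Proof.* Pinsker's inequality gives $\mathbb E_\xi T_\xi\le\mathbb E_0T_\xi+T\sqrt{\gamma\,\mathbb E_0T_\xi/2}$. Average over $\xi$ and apply Jensen's inequality. ∎

Call a query *accurate* if $|\hat\mu_t-\mu_a|\le\rho_t$ after each of its plays. Each query uses fresh samples. At most $T$ queries make a play, and each makes at most $T$ plays. Hence all queries are accurate with probability at least $1-2T^2e^{-L}$.

**Lemma A.2.** Let $\eta\in(0,1]$ and $\theta\le1$. Suppose that $\mathrm{Query}(a,\theta,\eta)$ is accurate and makes $t$ plays, possibly being cut off by the horizon. Then
$$t\le3L/\eta^2\qquad\text{and}\qquad t(\theta-\mu_a)\le7L/\eta.$$
If the query finishes, its output is within $\eta$ of $\max\{\mu_a,\theta\}$.

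*Proof.* The first stopping rule gives $t\le\lceil2L/\eta^2\rceil\le3L/\eta^2$. The second bound is clear for $t\le1$. For $t\ge2$, the query did not stop after play $t-1$, so $\theta-\mu_a\le2\rho_{t-1}$. Therefore $t(\theta-\mu_a)\le4\sqrt{Lt}\le7L/\eta$.

If the query stops by the first rule, then $|\hat\mu_t-\mu_a|\le\eta$, and taking the maximum with $\theta$ does not increase this error. If it stops by the second rule, then $\hat\mu_t$ and $\mu_a$ are both below $\theta$, so the output is exact. ∎

**Lemma A.3.** Algorithm 1 always makes at most $(j+1)|\Sigma|^jL+j^2\lceil\log_2n\rceil$ queries and returns a set with $|J|\le j$. Suppose in addition that:

- $P\subseteq S$, $|P|\le j$, and $\mu_x$ depends on $x\in\Sigma^S$ only through $x_P$;
- every pattern in $\Sigma^P$ occurs as $x_P$ for some $x\in U$;
- every computed value $\hat G(x)$ is within $\eta$ of $G(x):=\max\{\mu_x,\theta\}$.

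Then $J\subseteq P$, and $|G(x)-G(x^J)|\le8j\eta$ for every $x\in\Sigma^S$.

*Proof.* The algorithm queries the words of $U$, and their resets for at most $j$ different sets $J$. It runs at most $j$ bisections. Each has at most $\lceil\log_2n\rceil$ rounds of splitting, with at most $j$ new queries per round. This gives the count.

Now assume the three conditions, and consider one bisection. Along the path, $G$ can change only at a step that resets a coordinate of $P$, and there are at most $j$ such steps. The endpoints of a live interval have different values of $G$, so the interval contains such a step. Hence no level has more than $j$ live intervals, and a live interval of length one identifies an element of $P\setminus J$.

Suppose some level has no live interval. Then the discarded intervals partition $[0,d]$. Across each of them $G$ changes by at most $4\eta$, and across all but at most $j$ of them it does not change. Thus $|\hat G(x)-\hat G(x^J)|\le(4j+2)\eta$, contradicting the choice of $x$. So every bisection adds an element of $P$ to $J$.

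If the loop ends with $|J|=j$, then $J=P$ and $G(x)=G(x^J)$ for all $x$. Otherwise, every $x\in U$ satisfies $|G(x)-G(x^J)|\le(4j+4)\eta\le8j\eta$. The left side depends only on $x_P$, and $U$ contains every pattern. The bound therefore holds for all $x$. ∎

### A.2 Proof of Section 3

**Proof of Theorem 3.2.** If $N(b)<33k$, the claim follows from the bound $c\sqrt T$ implied by Theorem 4.1, which is proved independently below. Assume $N(b)\ge33k$.

Let every variable equal 1 unless intervened upon. Let $Y\sim\mathcal N(\Delta,1)$ if $X_{[k]}=(2,\dots,2)$, and $Y\sim\mathcal N(0,1)$ otherwise. Among the actions of size $r$, the fraction that is optimal is $\binom rk/(\ell^k\binom nk)$. All other actions have gap $\Delta$.

Put $u=\lfloor(b+1)/k\rfloor\ge1$, and call an action *small* if its size is less than $b+u$. By the budget, at most $bT/(b+u)$ rounds use other actions. Since $b<k(u+1)\le2ku$, at least $uT/(b+u)\ge T/(3k)$ rounds use small actions. Also $u-1\le(b-k+1)/k$, so
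$$\binom{b+u-1}k\Big/\binom bk\le\Big(1+\frac{u-1}{b-k+1}\Big)^k\le e.$$
Each small label is therefore optimal with probability at most $\alpha:=e/N(b)\le1/(12k)$.

Condition on the labelling of the actions that are not small, and let $\xi$ be the labelling of the small ones. Let $T_\xi$ count the plays of optimal small actions. Let $\mathbb P_0$ be the law of the labelled history when all small actions have mean 0 and the other actions are unchanged. This law does not depend on $\xi$, so the average of $\mathbb E_0T_\xi$ is at most $\alpha T$.

Apply Lemma A.1 with $\gamma=\Delta^2/2$ and $\Delta=\min\{1,1/(6k\sqrt{\alpha T})\}$. The average of $\mathbb E_\xi T_\xi$ is at most $T/(6k)$. The regret is therefore at least
$$\Delta\Big(\frac T{3k}-\frac T{6k}\Big)\ge c\,k^{-2}\min\{T,\sqrt{TN(b)}\}.\qquad∎$$

### A.3 Proofs of Section 4

**Proof of Theorem 4.1.** Let every variable equal 1 unless intervened upon. This is compatible with any graph. For $\xi=(p,s)$ with $|p|=k$, let $Y\sim\mathcal N(\Delta\mathbf 1\{X_p=s\},1)$, and let $T_\xi$ count the rounds with $X_p=s$. The regret on this instance is $\Delta(T-\mathbb E_\xi T_\xi)$. Under $\mathbb P_0$, let $Y\sim\mathcal N(0,1)$, so that $\gamma=\Delta^2/2$ in Lemma A.1. We consider three families $\Xi$.

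1. Take $p=[k]$ and any $s$. Each round matches one pair, so we may take $1/\alpha=\ell^k$.
2. Take any $p$ and $s\in\{2,\dots,\ell\}^p$. A round of size $r\le m$ matches at most $\binom rk\le\frac rm\binom mk$ pairs. Summing over rounds and using the budget, we may take $1/\alpha=(\ell-1)^k\frac mb\binom nk/\binom mk$.
3. Take $p=[k-1]\cup\{i\}$ with $i\ge k$, and any $s$ with $s_i\ne1$. A round of size $r$ matches at most $r$ pairs. There are at least $\ell^k(n-k+1)/2$ pairs, so we may take $1/\alpha=\ell^k(n-k+1)/(2b)$.

Choose the family with the smallest $\alpha$. Then $\alpha\le\frac12$ by family 1. Since $n\le b+(n-k+1)$, families 1 and 3 together give $1/\alpha\ge\ell^kn/(3b)$. With $\Delta=\min\{1,1/(2\sqrt{\alpha T})\}$, Lemma A.1 yields an instance with regret at least $\Delta T/4\ge\frac18\min\{T,\sqrt{T/\alpha}\}$. ∎

**Proof of Theorem 4.2.** Let $A=(X_1,\dots,X_{n-k})$, with each coordinate equal to 1 unless intervened upon. Call the remaining variables $Z_1,\dots,Z_k$, and let $Y$ be the indicator that $Z_1+\dots+Z_k$ is odd. The variables $Z_1,\dots,Z_{k-1}$ are independent and uniform on $\{1,2\}$. The variable $Z_k$ has all other non-reward variables as parents. It is drawn from $\{1,2\}$ so that, given these parents, the sum is odd with probability $h(A)$.

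Let $\Xi$ be the set of values of $A$ with exactly $b$ coordinates different from 1. Then $M:=|\Xi|=(\ell-1)^b\binom{n-k}b\ge2$. Put $\lambda=\frac12+\frac b{2k}$. Define $h_0=\lambda$ on $\Xi$ and $h_0=\frac12$ elsewhere. For $\xi\in\Xi$, define
$$h_\xi(A)=h_0(A)+\Delta\mathbf 1\{A=\xi\},\qquad\Delta=\min\Big\{\frac1{4k},\ \frac18\sqrt{\frac M{kT}}\Big\}.$$

Every action determines $A$. In instance $\xi$, every action satisfies
$$\mu_a\le\frac12+\frac{|a|}{2k}+\Delta\mathbf 1\{A=\xi\}.\tag{2}$$
There are three cases to check.

- If $Z_k$ is free, the mean is $h_\xi(A)$, and $A\in\Xi$ requires $|a|\ge b$.
- If $Z_k$ is fixed and some other $Z_i$ is free, the mean is $\frac12$.
- If all the $Z_i$ are fixed, the right side of (2) is at least 1.

Let $T_\xi$ count the rounds with $A=\xi$. By (2) and the budget, the expected total reward is at most $\lambda T+\Delta\mathbb E_\xi T_\xi$. Setting $A=\xi$ takes $b$ interventions, so $\mu^*\ge\lambda+\Delta$. The regret is therefore at least $\Delta(T-\mathbb E_\xi T_\xi)$.

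The one-round laws under $h_0$ and $h_\xi$ differ only when $A=\xi$ and $Z_k$ is free. Since $\frac12\le\lambda+\Delta\le1-\frac1{4k}$, their divergence in that case is at most
$$\frac{\Delta^2}{(\lambda+\Delta)(1-\lambda-\Delta)}\le8k\Delta^2.$$
Moreover, $\sum_\xi T_\xi\le T$. Lemma A.1 with $\gamma=8k\Delta^2$ and $\alpha=1/M$ gives an instance with regret at least $\Delta T/4$. ∎

The upper bounds follow from one proposition.

**Proposition A.4.** Algorithm 2 belongs to $\Pi_{b,m}$ and never borrows. If $k\le K$ and $\mathcal J$ contains a job $(S,k)$ with $P\subseteq S$, then its regret is $\tilde O(w_k\sqrt{TD})$.

*Proof.* **Budget.** The saver always has size at most $\min\{K,b-1\}$. Each play of it saves at least $\max\{1,b-K\}\ge b/(K+1)$ interventions. Thus $\kappa$ plays save at least $m$, which pays for the query play that follows. All other actions have size at most $b$. This argument holds for every sequence of rewards.

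**Good event.** Write $w=w_k$, and fix a job $(S,k)$ with $P\subseteq S$, which we call the *correct job*. We may assume $D\le T$, since otherwise the bound is trivial. In a given phase, the list $U$ of the correct job misses some pattern on $P$ with probability at most $\ell^ke^{-L}\le Te^{-L}$. There are at most $T$ phases. Hence, with probability at least $1-3T^2e^{-L}\ge1-1/T$, no such list misses a pattern and all queries are accurate. The complementary event contributes at most 1 to the regret, so we work on this event.

**Invariant.** We show that at the start of each phase,
$$\mu^*-12w\epsilon\le v\le\mu_{a^\circ}\le\mu^*.\tag{3}$$
This holds initially. Assume it holds at the start of a phase, and write $v'$ for the value of $v$ after step 4. By Lemma A.2, every candidate satisfies
$$\mu_a-2\epsilon\le\sigma_a\le\max\{\mu_a,v\}\le\mu^*.\tag{4}$$
In particular, $\sigma_a>v$ implies $\sigma_a\le\mu_a$. Step 4 therefore preserves the last two inequalities in (3). It remains to show that $v'\ge\mu^*-6w\epsilon$ unless the algorithm commits, and that committing is safe.

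Suppose first that $w\epsilon>1$. Then $v'\ge0\ge\mu^*-6w\epsilon$. All jobs with $j\ge k$ are skipped, so no candidate has size $b$ and the algorithm does not commit.

Now suppose that $\delta=w\epsilon\le1$, and let $\bar a=do(X_J=x^*_J)$ be the candidate of the correct job. We claim two properties.

- **(A1)** $\mu_{\bar a}\ge\mu^*-w\epsilon$.
- **(A2)** If $|\bar a|=b$, then $w_b=w$ and some assignment to the support of $\bar a$ is optimal.

Since $P\subseteq S$, we have $\mu_x=f(x_P)$ for all $x\in[\ell]^S$, so Lemma A.3 applies. The list $U$ contains an optimal word, so $G(x^*)\ge\mu^*-2\eta$. If $y\in[\ell]^S$ agrees with $x^*$ on $J$, then $y^J=(x^*)^J$. Applying Lemma A.3 to both words gives
$$G(y)\ge G(x^*)-16k\eta\ge\mu^*-\delta>v-2\delta=\theta.$$
Hence $f(y_P)=G(y)\ge\mu^*-\delta$. This covers every value that $X_P$ can take under $\bar a$, whatever the other mechanisms are, and proves (A1). For (A2), the relations $J\subseteq P$ and $|J|=b\ge k$ force $J=P$ and $b=k$.

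By (A1) and (4), $\sigma_{\bar a}\ge\mu^*-3w\epsilon$. There are two cases.

- If $|\bar a|<b$, then $v'\ge\mu^*-3w\epsilon$. A candidate of size $b$ can exist only if $K=b$, and then $w_b\ge w$. By (4), no score exceeds $v'+3w_b\epsilon$, so the algorithm does not commit.
- If $|\bar a|=b$ and the algorithm does not commit, then $v'\ge\sigma_{\bar a}-3w\epsilon\ge\mu^*-6w\epsilon$.

This proves (3) for the next phase. It also shows that the algorithm commits only when $|\bar a|=b$.

**Regret after committing.** By (A2), the arms given to UCB include an optimal action, and $w_b=w$. Only jobs with $j=b$ contribute arms, and each contributes at most $\ell^b$. By (1), there are at most $w^2D$ arms. The conditional expected regret of this stage is therefore $\tilde O(w\sqrt{TD})$.

**Regret before committing.** By Lemmas A.2 and A.3, a job $(S,j)$ that is run makes $\tilde O(\ell^j)$ queries of length $\tilde O((w_j\epsilon)^{-2})$. Scoring its candidate takes $\tilde O(\epsilon^{-2})$ further plays. Since $\kappa\in\tilde O(m/b)$, equation (1) shows that the whole phase has $\tilde O(D/\epsilon^2)$ rounds.

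Split the regret of each round as $(\mu^*-v)+(v-\mu_{a_t})$. By (3), the first terms sum to $\tilde O(wD/\epsilon)$ over the phase. The second term is nonpositive when the saver is played. Over the plays of one query, Lemma A.2 bounds its sum by
$$(v-\theta)\frac{3L}{\eta^2}+\frac{7L}\eta.$$
This is $\tilde O(1/(w_j\epsilon))$ in step 2 and $\tilde O(1/\epsilon)$ in step 3. By (1), the second terms sum to at most $\tilde O(D/\epsilon)$. The phase therefore has regret $\tilde O(wD/\epsilon)$, even if the horizon cuts it short.

A phase with $\epsilon<1$ starts only after step 1 of the previous phase has used at least $D/(2\epsilon)^2$ rounds. Together with $D\le T$, this gives $1/\epsilon\le2\sqrt{T/D}$ in every phase that starts. Summing the geometric series yields $\tilde O(w\sqrt{TD})$. ∎

**Proof of Theorem 4.3.** The claim is trivial if $\ell^k>T$. Otherwise, a uniform set of size $m$ contains $P$ with probability $\binom mk/\binom nk$. So some job contains $P$ except with probability at most $e^{-L}\le1/T$. With unit weights, (1) gives $D\in\tilde O\big(\frac mbN(m)\big)$. Proposition A.4 completes the proof. ∎

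**Proof of Theorem 4.5.** We may assume $(\ell+1)^k\le T$. Use the alphabet $\Sigma=[\ell]\cup\{*\}$, where $*$ means that the variable is not intervened upon, and make $*$ the default symbol. Every action is now a word in $\Sigma^{[n]}$. Because $\mathcal G$ has no edges, $\mu_x$ depends only on $x_P$.

Run Algorithm 2 with $K=k$, the single job $([n],k)$, unit weights, and $D=(\ell+1)^kn/b$. In step 2, take as candidates *all* actions of size at most $b$ whose support lies in $J$.

We check the steps of Proposition A.4. Savers have size at most $b-1$ and $\kappa\ge n$, so the policy never borrows. The good event is the same, with $\ell+1$ in place of $\ell$. Every candidate has size at most $b$, so (4) holds.

Fix an optimal action $a^*$ of size at most $b$, and put $\bar a=(a^*)^J$. This is a candidate. Lemma A.3 gives
$$G(\bar a)\ge G(a^*)-8k\eta\ge\mu^*-\epsilon>\theta,$$
which proves (A1). If $|\bar a|=b$, then no coordinate of $a^*$ was released, so $\bar a=a^*$. This proves (A2). The invariant (3) and the safety of committing follow as before.

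Each phase makes $\tilde O((\ell+1)^k)$ queries, all with $\eta\ge\epsilon/(18k)$ and $0\le v-\theta\le2\epsilon$. It therefore has $\tilde O(D/\epsilon^2)$ rounds and regret at most $\tilde O(D/\epsilon)$. After committing, UCB has at most $(\ell+1)^k\le D$ arms, and the best of them has mean $\mu^*$. The total regret is $\tilde O(\sqrt{TD})$. ∎

### A.4 Proofs of Section 5

**Proof of Theorem 5.1.** Write $R_k=R_T(\pi,\mathcal E_k)$, and set $B=\max\{R_1,B_0\}$. The classes are nested, so $R_k\ge R_1$. Theorem 4.1 gives $R_k\ge c\min\{T,\sqrt{T\ell^kn/b}\}$. These two bounds account for the first two terms of the maximum in $\Phi_k(B)$. For $k=1$, the third term is at most $B$, because $B^2\ge T\ell$.

For $k\ge2$, we use a construction from [SEK25, Theorem 5.2]. Let every variable equal 1 unless intervened upon, and let rewards be Gaussian with unit variance. Under $\mathbb P_0$, the mean reward is $\Delta\mathbf 1\{X_1=1\}$, which defines an instance of $\mathcal E_1$. For each $\xi\in[\ell]^k$ with $\xi_1\ne1$, instance $\xi$ adds $2\Delta\mathbf 1\{X_{[k]}=\xi\}$ to the mean. There are at least $\ell^k/2\ge2$ such instances.

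Let $T_\xi$ count the rounds with $X_{[k]}=\xi$. Each such round costs $\Delta$ under $\mathbb P_0$, so $\sum_\xi\mathbb E_0T_\xi\le\min\{T,B/\Delta\}$. Apply Lemma A.1 with
$$\gamma=2\Delta^2,\qquad\alpha=\min\Big\{\frac12,\ \frac{2B}{\Delta\ell^kT}\Big\},\qquad\Delta=\min\Big\{\frac12,\ \frac{\ell^k}{32B}\Big\}.$$
Here $\gamma\alpha T\le4\Delta B/\ell^k\le\frac18$, so $\mathbb E_\xi T_\xi\le3T/4$ for some $\xi$. In that instance, every round not counted by $T_\xi$ costs at least $\Delta$. Hence $R_k\ge\Delta T/4\ge c\min\{T,T\ell^k/B\}$. ∎

**Proof of Theorem 5.2.** The budget claims follow from Proposition A.4. If $K<k\le b$, then $\ell^k>T$, so $\Phi_k(B)=T$ and the regret bound is trivial.

Otherwise, the job $([n],k)$ satisfies the hypothesis of Proposition A.4. We have $n/b\le\beta$, and the choice of weights gives $\frac nb\,\ell^j/w_j^2\le\beta$ and $\ell^j/w_j\le\beta$. Hence $D\le3K\beta$ by (1). The regret is therefore
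$$\tilde O\big(w_k\sqrt{T\beta}\big)=\tilde O\Big(\max\big\{B,\ \sqrt{T\ell^kn/b},\ T\ell^k/B\big\}\Big),$$
and it is also at most $T$. ∎
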